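# A Short Proof of the Convergence and Stability of the GCN Tangent Kernel

Claude

*Autonomous unpublished manuscript*

Zhou and Wang (2023) describe the training of a wide graph convolutional network (GCN) by a linear differential equation. Their description rests on the tangent kernel of the network, which converges at initialization and moves by $O(d^{-1/2})$ during training at width $d$. We give a short, self-contained proof of these results, with the same rates and the same range of learning rates. The proof uses one recursion for the finite-width kernel. A moment inequality gives its limit, and conditioning on the output layer reduces its stability to Hölder's inequality. No Lipschitz estimate for the Jacobian, Hessian bound, or tensor program is needed. An example shows that the usual Jacobian estimate must lose a logarithmic factor, which the present argument avoids.

## 1 Introduction

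A graph convolutional network (GCN; Kipf & Welling, 2016) predicts the labels of all nodes of a graph after training on some of them. Zhou and Wang (2023) explain these predictions through the GCN tangent kernel (GCNTK). Their four theorems state that this kernel has a deterministic limit, that it stays nearly constant while gradient descent or gradient flow drives the training error to zero, and that the output therefore follows a linear equation.

The established proof of such results, due to Lee et al. (2019), has two substantial inputs. One is a limit theorem for the kernel at initialization. The other is a Lipschitz estimate for the Jacobian near the initial parameters. A short induction over time then finishes the argument. The first input is usually imported from the theory of tensor programs (Yang, 2020). The second is obtained by bounding the Hessian of the network (Liu, Zhu, & Belkin, 2020), at the price of logarithmic factors.

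In this article, we prove the first input directly and do without the second. The main observation is that the hidden layers contribute to each entry of the kernel through products $u^\top M_m\cdots M_1v$. At initialization, the vectors $u,v$ come from the output layer, and the matrices $M_i$ come from the other layers. Every partial product $M_i\cdots M_1v$ is therefore conditionally gaussian, so its $\ell^4$ norm is of order $d^{-1/4}$. A change of parameters is tested against two such vectors, which gives the rate $d^{-1/2}$.

The argument has three parts:

- *The limit of the kernel.* An induction over the layers proves convergence when the widths grow together at arbitrary rates.
- *The stability of the kernel.* One telescoping identity gives the rate $d^{-1/2}$ on a whole ball of parameters. This is the new step.
- *The training dynamics.* The familiar induction over time needs only the stability of the kernel. It yields the error bounds and the limiting equation, uniformly in time.

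The only fact we take from random matrix theory is the expected norm of a gaussian matrix.

## 2 Related Work

**2.1 Tangent Kernels on Graphs.** Jacot, Gabriel, and Hongler (2018) introduced the neural tangent kernel (NTK) and the recursion over layers that we use. Graph versions appear in Du, Hou, et al. (2019) and Huang et al. (2021). Cobanoglu (2023) derives node-level formulas by sending the widths to infinity one at a time. The statements proved here are those of Zhou and Wang (2023), and our theorems 1 to 4 carry the same numbers as theirs.

**2.2 Convergence at Initialization.** Simultaneous limits were obtained by Arora et al. (2019) for ReLU networks and by Yang (2020) for general architectures. Our proof of this part combines two known devices. The first is that a layer is gaussian given the previous ones (see, e.g., Hanin, 2023). The second is that the kernel is a quadratic form in the newest weight matrix. Fan and Wang (2020) and Terjék and González-Sánchez (2025) exploit this with the Hanson–Wright inequality. For the limit alone, moments suffice.

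**2.3 Stability during Training.** Liu et al. (2020) control the Hessian by $\ell^\infty$ norms of backpropagated vectors and by norms of third-order tensors. The resulting Lipschitz constant of the Jacobian is of order $(\log d)^c/\sqrt d$. Calvo-Ordoñez et al. (2025) note that the logarithm is sometimes omitted, and Plenk et al. (2026) use the estimate with the logarithm included. Under stronger smoothness assumptions, Huang and Yau (2020) obtain finer estimates along the gradient flow from a hierarchy of equations.

The closest precedent for our use of $\ell^4$ is Du, Lee, Li, Wang, and Zhai (2019). They use the $\ell^4$ norm of the output weights to control the Gram matrix of the last hidden layer. The independence of the output layer also underlies the treatment of backpropagation in Yang (2020). Here these two ideas are applied to every partial product in the full kernel. We do not know of an earlier proof along these lines.

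## 3 Preliminaries

Fix a graph with $N$ nodes, its adjacency matrix $A\in\mathbb R^{N\times N}$ (any normalization is allowed), features $X^0=X\in\mathbb R^{N\times d_0}$, and labels $Y\in\mathbb R^{N\times k}$. A GCN with $L\ge1$ hidden layers and entrywise activation $\phi$ is given by

$$
H^l=AX^{l-1}W^l+B^l,\qquad X^l=\phi(H^l),\qquad l=1,\dots,L+1, \tag{3.1}
$$

where $W^l\in\mathbb R^{d_{l-1}\times d_l}$, $B^l\in\mathbb R^{N\times d_l}$, and $d_{L+1}=k$. The initial matrices $W_0^l$ and $B_0^l$ have independent centered gaussian entries with variances $\sigma_\omega^2/d_{l-1}$ and $\sigma_b^2$.

Let vec stack columns, and put $f=\operatorname{vec}H^{L+1}$ and $y=\operatorname{vec}Y$. Let $\Pi$ be the coordinate projection of $\mathbb R^{Nk}$ onto the entries of the training nodes. The other nodes are test nodes. The training residual is $g=\Pi(f-y)$, and the loss is $\frac12\|g\|^2$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $\ell^p$ norm. The Kronecker and Hadamard products are $\otimes$ and $\circ$.

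There are two customary choices for the trained vector $\theta$. In the NTK parameterization, it consists of the weights and biases rescaled to unit initial variance. In the standard parameterization, it consists of the weights and biases themselves, and all hidden widths equal $d$. We treat both by writing

$$
W^l=W_0^l+\frac{a_l}{\sqrt{d_{l-1}}}\,U^l,\qquad B^l=B_0^l+bV^l,\qquad \xi=(U^l,V^l)_l=\gamma(\theta-\theta_0), \tag{3.2}
$$

with the following constants.

| Parameterization | $\gamma$ | $a_l$ | $b$ |
|---|---|---|---|
| NTK | $1$ | $\sigma_\omega$ | $\sigma_b$ |
| Standard | $\sqrt d$ | $\sqrt{d_{l-1}/d}$ | $1/\sqrt d$ |

In both cases, $a_l$ and $b$ have finite limits $\bar a_l$ and $\bar b$ as the hidden widths grow. Let $J(\xi)=\partial f/\partial\xi$. Gradient descent and gradient flow on $\theta$ with learning rate $\eta=\eta_0/\gamma^2$ become

$$
\xi_{t+1}=\xi_t-\eta_0J(\xi_t)^\top g_t\qquad\text{and}\qquad\dot\xi_t=-\eta_0J(\xi_t)^\top g_t,\qquad \xi_0=0. \tag{3.3}
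$$

**Definition 1.** *The two-point kernel is $T(\xi,\zeta)=J(\xi)J(\zeta)^\top$. The GCNTK at time $t$ is*

$$
\Theta_t=T(\xi_t,\xi_t)=\gamma^{-2}\,\nabla_\theta f_t\,\nabla_\theta f_t^\top .
$$

Define $T^l$ in the same way for $\operatorname{vec}H^l$, so that $T=T^{L+1}$, and set

$$
\begin{aligned}
C^l&=(W^l)^\top\otimes A, & D^l&=\operatorname{diag}(\operatorname{vec}\phi'(H^l)),\\
G^l&=d_l^{-1}X^l(\xi)X^l(\zeta)^\top, & S^l&=a_l^2AG^{l-1}A^\top+b^2I_N .
\end{aligned}
$$

The derivatives of $\operatorname{vec}H^l$ with respect to $U^l$, $V^l$, and $H^{l-1}$ are $a_ld_{l-1}^{-1/2}I\otimes AX^{l-1}$, $bI$, and $C^lD^{l-1}$. The chain rule gives $T^1=I_{d_1}\otimes S^1$ and

$$
T^{l+1}=I_{d_{l+1}}\otimes S^{l+1}+C^{l+1}(\xi)\,D^l(\xi)\,T^l\,D^l(\zeta)\,C^{l+1}(\zeta)^\top . \tag{3.4}
$$

## 4 Main Results

**4.1 The GCNTK as the Width Grows.** Starting from $\Sigma^0=XX^\top/d_0$, define the $N\times N$ matrices

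$$
\begin{aligned}
\mathcal K^l&=\sigma_\omega^2A\Sigma^{l-1}A^\top+\sigma_b^2I,\\
\Sigma^l&=\mathbb E\,\phi(h)\phi(h)^\top,\qquad \dot\Sigma^l=\mathbb E\,\phi'(h)\phi'(h)^\top,\qquad h\sim\mathcal N(0,\mathcal K^l),\\
\Lambda^l&=\bar a_l^2A\Sigma^{l-1}A^\top+\bar b^2I+\sigma_\omega^2A(\dot\Sigma^{l-1}\circ\Lambda^{l-1})A^\top,
\end{aligned} \tag{4.1}
$$

where the last term is omitted for $l=1$. Put $\Theta=I_k\otimes\Lambda^{L+1}$.

**Theorem 1.** *Let $\phi$ be differentiable, with $\phi'$ of at most polynomial growth. If $\sigma_b=0$, let $\phi'$ also be continuous. As $\min(d_1,\dots,d_L)\to\infty$, we have $\Theta_0\to\Theta$ in probability, and $f_0$ converges in distribution to $\mathcal N(0,I_k\otimes\mathcal K^{L+1})$.*

Appendix A contains the proof. At initialization, $W^{l+1}$ is independent of the matrix $D^lT^lD^l$ in equation 3.4, so we can average over one layer at a time.

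**Remark 1.** Zhou and Wang (2023) state no growth condition in their theorem 1, but some condition is needed for the expectations to exist. Equation 4.1 is the precise form of their recursion, and it shows that the limit depends on the parameterization. They also let $d_{L+1}$ grow. Our estimates for each $N\times N$ block of $\Theta_0$ do not depend on $d_{L+1}$, so blockwise convergence holds in that case too.

**4.2 The GCNTK during Training.** Let $\Theta_{train,train}$ and $\Theta_{test,train}$ denote the submatrices of $\Theta$ with the indicated rows and columns. From now on we assume the following.

1. The hidden widths are equal: $d_1=\dots=d_L=d$.
2. The matrix $\Theta_{train,train}$ is positive definite.
3. The derivative $\phi'$ is bounded and Lipschitz.

These are the assumptions of Zhou and Wang (2023), except that they require all of $\Theta$ to be positive definite. Assumption 3 is their conditions 4.12 and 4.13. It admits sigmoid, tanh, and softplus, but not ReLU.

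Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $\Theta_{train,train}$. They are also the extreme nonzero eigenvalues of the block triangular matrix $\Theta\Pi$. Put $\eta_{\rm critical}=2/(\lambda_{\min}+\lambda_{\max})$.

The following lemma takes the place of the Jacobian estimate.

**Lemma 1.** *Under assumptions 1 and 3, for all $R,\delta>0$ there is a constant $c$ such that, for every $d$, with probability at least $1-\delta$,*

$$
\sup_{\|\xi\|,\|\zeta\|\le R}\|T(\xi,\zeta)-T(0,0)\|_F\le c\,d^{-1/2}. \tag{4.2}
$$

It is proved in section B.4 and leads to the two main theorems.

**Theorem 2.** *Under assumptions 1 to 3, let $\delta_0>0$ and $0<\eta_0<\eta_{\rm critical}$. There are constants $R_0>0$, $K>1$, and $d_*$ such that, for each $d\ge d_*$, with probability at least $1-\delta_0$, gradient descent satisfies for all $t$*

$$
\|g_t\|\le\Big(1-\frac{\eta_0\lambda_{\min}}3\Big)^tR_0,\qquad \sum_{j=1}^t\|\theta_j-\theta_{j-1}\|\le\frac{3KR_0}{\lambda_{\min}\gamma}, \tag{4.3}
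$$

$$
\|\Theta_t-\Theta_0\|_F\le\frac{6K^3R_0}{\lambda_{\min}}\,d^{-1/2}. \tag{4.4}
$$

**Theorem 3.** *For gradient flow and any $\eta_0>0$, theorem 2 holds with equation 4.3 replaced by*

$$
\|g_t\|\le e^{-\eta_0\lambda_{\min}t/3}R_0,\qquad \|\theta_t-\theta_0\|\le\frac{3KR_0}{\lambda_{\min}\gamma}\big(1-e^{-\eta_0\lambda_{\min}t/3}\big). \tag{4.5}
$$

**Remark 2.** For $\gamma=\sqrt d$, these are exactly inequalities 4.23 to 4.26 of Zhou and Wang (2023). We read the weight variance in their equation 4.10 as $\sigma_\omega^2/d_{l-1}$, as their equation B.21 does. The deduction from lemma 1, given in appendix B, is the induction of Lee et al. (2019), written with the averaged Jacobian of Oymak and Soltanolkotabi (2019). That induction needs only products of two Jacobians, which is why a bound on $T$ is enough.

**4.3 The Limiting Equation and the Test Predictions.** Let $f_t^{\rm lin}$ solve

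$$
\dot f_t^{\rm lin}=-\eta_0\Theta\Pi(f_t^{\rm lin}-y),\qquad f_0^{\rm lin}=f_0, \tag{4.6}
$$

and put $\mathcal M=\Theta_{test,train}\Theta_{train,train}^{-1}$. Zhou and Wang (2023) obtain this equation from the stability of the kernel, so we state it under the same assumptions.

**Theorem 4.** *Under assumptions 1 to 3, the output of gradient flow satisfies $\sup_{t\ge0}\|f_t-f_t^{\rm lin}\|\to0$ in probability as $d\to\infty$. Moreover,*

$$
\begin{aligned}
(f_t^{\rm lin}-y)_{train}&=e^{-\eta_0t\Theta_{train,train}}(f_0-y)_{train},\\
(f_t^{\rm lin})_{test}&=(f_0)_{test}-\mathcal M\big(I-e^{-\eta_0t\Theta_{train,train}}\big)(f_0-y)_{train}.
\end{aligned} \tag{4.7}
$$

Since the approximation is uniform in time, it also applies to the fully trained network. The entries of $\mathcal M$ are then the weights with which the training labels enter the test predictions.

## 5 An Example

This section is not used in the proofs. It explains why we estimate the kernel and not the Jacobian. In our coordinates, lemma 1 of Zhou and Wang (2023) asserts that, with high probability,

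$$
\|J(\xi)-J(\zeta)\|_F\le Kd^{-1/2}\|\xi-\zeta\|\qquad\text{for }\|\xi\|,\|\zeta\|<1. \tag{5.1}
$$

Their deduction of equation 4.4 requires $K$ to be independent of $d$. This fails in general.

Take the standard parameterization with $N=k=d_0=1$, $A=X=1$, $\sigma_\omega=\sigma_b=1$, $L=2$, and $\phi=\sin$. By appendix A, $\rho=\|X^1\|/\sqrt d$ converges in probability to a number in $(0,1)$. Let $w_j$ be the initial output weight of largest modulus. Set the $j$th column of $U^2$ equal to $\tau(X^1)^\top/\|X^1\|$ with $|\tau|\le\frac12$, and keep the rest of $\xi$ zero. The derivative of $f$ with respect to this column is

$$
w_j\cos(h_j+\tau\rho)\,X^1/\sqrt d,
$$

where $h_j$ is the initial value of $H^2_j$. On any interval of length $\rho\le1$, the cosine varies by at least $1-\cos(\rho/2)$. Equation 5.1 therefore forces

$$
K\ge\sqrt d\,|w_j|\,\rho\,(1-\cos(\rho/2)).
$$

Here $\sqrt d\,|w_j|$ is the largest modulus of $d$ independent standard gaussians, so $K$ must grow at least like $\sqrt{\log d}$. Theorems 2 and 3 show that the conclusions drawn from equation 5.1 are nevertheless correct.

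## 6 Conclusion

The limit and the stability of the GCNTK both follow from equation 3.4. For the limit, we use the independence of each layer from those below it. For stability, we use this independence only at the output layer. Together these give the training bounds and the prediction formula of Zhou and Wang (2023) in both parameterizations, with no logarithmic loss.

## Appendix A: The Limit of the GCNTK

All quantities in this appendix are taken at $\xi=\zeta=0$. We use the Marcinkiewicz–Zygmund inequality in the following form: for independent centered variables $Z_r$ and even $p$,

$$
\Big\|\sum_rZ_r\Big\|_{L^p}^2\le c_p\sum_r\|Z_r\|_{L^p}^2. \tag{A.1}
$$

It follows by expanding the $p$th power, since a term in which some index occurs only once has mean zero. In particular, let $z,z'$ be standard gaussian vectors that are either equal or independent, and let $M$ be a fixed matrix. Then

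$$
\|z^\top Mz'-\mathbb E\,z^\top Mz'\|_{L^p}\le c_p'\|M\|_F. \tag{A.2}
$$

Indeed, after diagonalization the centered form is $\sum_r\mu_r(\chi_r^2-1)$, with independent standard gaussians $\chi_r$ and $\sum_r\mu_r^2\le\|M\|_F^2$.

Write $Z\rightsquigarrow\bar Z$ for convergence to a constant in every $L^p$, $p<\infty$, uniformly in any block indices. Sums and products preserve this convergence, by Hölder's inequality. Continuous maps of polynomial growth preserve it too, by uniform integrability.

**Proof of theorem 1.** Split $T^l$ into $N\times N$ blocks $T^l_{ij}$. We show by induction that

$$
G^{l-1}\rightsquigarrow\Sigma^{l-1},\qquad T^l_{ij}\rightsquigarrow\delta_{ij}\Lambda^l. \tag{A.3}
$$

For $l=1$, these matrices are deterministic and the claim is immediate. Suppose that it holds for some $l\le L$.

Given the layers below $l$, the columns $h_r$ of $H^l$ are independent with law $\mathcal N(0,\hat{\mathcal K})$, where

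$$
\hat{\mathcal K}=\sigma_\omega^2AG^{l-1}A^\top+\sigma_b^2I\rightsquigarrow\mathcal K^l .
$$

For $\psi\in\{\phi,\phi'\}$, let $F(\mathcal K)=\mathbb E_{h\sim\mathcal N(0,\mathcal K)}\psi(h)\psi(h)^\top$. This function has polynomial growth. It is continuous on $\{\mathcal K\succeq\sigma_b^2I\}$ by dominated convergence, using the density if $\sigma_b>0$ and the representation $h=\mathcal K^{1/2}z$ otherwise. By equation A.1, the average of $\psi(h_r)\psi(h_r)^\top$ differs from $F(\hat{\mathcal K})$, in conditional $L^p$ norm, by at most $d_l^{-1/2}$ times a polynomial in $\|\hat{\mathcal K}\|$. Hence

$$
G^l\rightsquigarrow\Sigma^l,\qquad \frac1{d_l}\sum_r\phi'(h_r)\phi'(h_r)^\top\rightsquigarrow\dot\Sigma^l. \tag{A.4}
$$

In blocks, equation 3.4 reads

$$
T^{l+1}_{ij}=\delta_{ij}S^{l+1}+A\Big(\sum_{r,s}W^{l+1}_{ri}W^{l+1}_{sj}Q_{rs}\Big)A^\top,\qquad Q_{rs}=\big(\phi'(h_r)\phi'(h_s)^\top\big)\circ T^l_{rs}. \tag{A.5}
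$$

Each moment of $\phi'(h_r)$ is bounded. By the induction hypothesis, replacing $T^l_{rs}$ with $\delta_{rs}\Lambda^l$ therefore changes $Q_{rs}$ by a term that tends to zero in every $L^p$, uniformly in $r,s$. Consequently,

$$
\frac1{d_l}\sum_rQ_{rr}\rightsquigarrow\dot\Sigma^l\circ\Lambda^l,\qquad \frac1{d_l^2}\sum_{r,s}\|Q_{rs}\|_F^2\rightsquigarrow0. \tag{A.6}
$$

Now condition on the first $l$ layers, which fixes every $Q_{rs}$. The mean of the double sum in equation A.5 is $\delta_{ij}\sigma_\omega^2$ times the first expression in equation A.6. By equation A.2, its fluctuation in $L^p$ is at most a constant times the square root of the second expression. This proves equation A.3 for $l+1$.

The case $l=L+1$ gives $\Theta_0\to\Theta$. Finally, given the hidden layers, $f_0$ is a centered gaussian vector whose covariance tends in probability to $I_k\otimes\mathcal K^{L+1}$. This gives its limit in distribution. □

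## Appendix B: Stability of the GCNTK and Convergence of Training

Write $\lambda=\lambda_{\min}$ and fix $\delta_0>0$. By theorem 1, there is an $R_0>0$ such that $\|g_0\|\le R_0$ with probability at least $1-\delta_0/3$ for all large $d$. Set

$$
\kappa=(\|\Theta\|+\lambda)^{1/2},\qquad R=\frac{3\kappa R_0}\lambda,\qquad \varepsilon=\sup_{\|\xi\|,\|\zeta\|\le R}\|T(\xi,\zeta)-\Theta\|.
$$

Theorem 1 and lemma 1 show that $\varepsilon\to0$ in probability. Take $c$ from lemma 1 with $\delta=\delta_0/3$. For all large $d$, with probability at least $1-\delta_0$,

$$
\|g_0\|\le R_0,\qquad \varepsilon\le2\lambda/3,\qquad\text{and equation 4.2 holds.} \tag{B.1}
$$

Sections B.1 to B.3 take place on this event. On the ball $\|\xi\|\le R$, we then have $\|J(\xi)\|^2=\|T(\xi,\xi)\|\le\kappa^2$. Choose $K\ge\max(2,\kappa)$ with $6K^3R_0/\lambda\ge c$. Then $R\le3KR_0/\lambda$, and equation 4.4 holds whenever $\xi_t$ lies in the ball.

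**B.1 Proof of Theorem 2.** Put $q=1-\eta_0\lambda/3\in(0,1)$. Suppose that $\|\xi_j\|\le R$ and $\|g_j\|\le q^jR_0$ for all $j\le t$, as is true for $t=0$. Then

$$
\sum_{j=0}^t\|\xi_{j+1}-\xi_j\|\le\frac{\eta_0\kappa R_0}{1-q}=R, \tag{B.2}
$$

so $\xi_{t+1}$ lies in the ball. Integration along the step gives

$$
g_{t+1}=g_t-\eta_0\Pi\bar Tg_t,\qquad \bar T=\int_0^1T\big(\xi_t+\tau(\xi_{t+1}-\xi_t),\,\xi_t\big)\,d\tau,
$$

and $\|\bar T-\Theta\|\le\varepsilon$. Since $\eta_0<\eta_{\rm critical}$, we have $\|I-\eta_0\Theta_{train,train}\|=1-\eta_0\lambda$. As $g_t=\Pi g_t$, it follows that

$$
\|g_{t+1}\|\le(1-\eta_0\lambda+\eta_0\varepsilon)\|g_t\|\le q\|g_t\|.
$$

This closes the induction. Dividing equation B.2 by $\gamma$ gives the bound on the parameters. □

**B.2 Proof of Theorem 3.** The loss is nonnegative and has a locally Lipschitz gradient, so the flow exists for all time. Up to the first time that $\|\xi_t\|=R$,

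$$
\frac{\mathrm d}{\mathrm dt}\|g_t\|^2=-2\eta_0g_t^\top\Theta_tg_t\le-2\eta_0(\lambda-\varepsilon)\|g_t\|^2\le-\frac{2\eta_0\lambda}3\|g_t\|^2 .
$$

Hence $\|g_t\|\le e^{-\eta_0\lambda t/3}R_0$ and

$$
\|\xi_t\|\le\eta_0\kappa\int_0^t\|g_s\|\,ds\le R\big(1-e^{-\eta_0\lambda t/3}\big)<R .
$$

So the boundary of the ball is never reached, and both bounds hold for all $t$. □

**B.3 Proof of Theorem 4.** List the training coordinates first. Differentiation verifies that

$$
e^{-\tau\Theta\Pi}=\begin{pmatrix}e^{-\tau\Theta_{train,train}}&0\\-\mathcal M\big(I-e^{-\tau\Theta_{train,train}}\big)&I\end{pmatrix}.
$$

This gives equation 4.7 and shows that $\|e^{-\tau\Theta\Pi}\|\le1+\|\mathcal M\|$ for $\tau\ge0$. The output of the network satisfies

$$
\dot f_t=-\eta_0\Theta\Pi(f_t-y)-\eta_0(\Theta_t-\Theta)g_t .
$$

Variation of constants and section B.2 give, for every $t$,

$$
\|f_t-f_t^{\rm lin}\|\le(1+\|\mathcal M\|)\,\eta_0\varepsilon\int_0^\infty\|g_s\|\,ds\le\frac{3(1+\|\mathcal M\|)R_0}\lambda\,\varepsilon .
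$$

The theorem follows because $\varepsilon\to0$ in probability and $\delta_0$ is arbitrary. □

**B.4 Proof of Lemma 1.** Fix any $R>0$. For a nonnegative random quantity $Z$, which may depend on $(\xi,\zeta)$, write $Z\lesssim r_d$ if for every $\delta>0$ there is a constant $c$ such that

$$
\mathbb P\Big(\sup_{\|\xi\|,\|\zeta\|\le R}Z>c\,r_d\Big)\le\delta\qquad\text{for all }d.
$$

A fixed number of such bounds can be added and multiplied. Put $n=Nd$.

**Lemma 2.** *Fix $m$. Let $M_1,\dots,M_m$ be random $n\times n$ matrices with $\|M_i\|\lesssim1$. Let $u,v$ be centered gaussian vectors, each independent of $(M_1,\dots,M_m)$ and with covariance of norm $O(1/n)$. None of these depends on $(\xi,\zeta)$. Let $E_1,\dots,E_m$ be matrices that may depend on all of them and on $(\xi,\zeta)$. Suppose that each $E_i$ satisfies one of the following:*

*(a) $\|E_i\|\lesssim n^{-1/2}$.*

*(b) $E_i$ is diagonal and $\|E_i\|_F\lesssim1$.*

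*Then*

$$
\big|u^\top(M_m+E_m)\cdots(M_1+E_1)v-u^\top M_m\cdots M_1v\big|\lesssim n^{-1/2}.
$$

**Proof.** Let $P_{ji}=M_j\cdots M_{i+1}$, with $P_{jj}=I$. Given the matrices $M_i$, each of the $n$ coordinates of $P_{j0}v$ is a centered gaussian with variance $O(\|P_{j0}\|^2/n)$. Thus the conditional mean of $\|P_{j0}v\|_4^4$ is $O(\|P_{j0}\|^4/n)$. The same reasoning applies to $P_{mi}^\top u$, so Markov's inequality gives

$$
\|P_{j0}v\|_4\lesssim n^{-1/4},\qquad \|P_{mi}^\top u\|_4\lesssim n^{-1/4}. \tag{B.3}
$$

By Hölder's inequality, every vector $x$ satisfies

$$
\|E_ix\|_{4/3}\le n^{1/4}\|E_i\|\,\|x\|_2\le n^{1/2}\|E_i\|\,\|x\|_4,
$$

and also $\|E_ix\|_{4/3}\le\|E_i\|_F\|x\|_4$ if $E_i$ is diagonal. In both cases (a) and (b), therefore,

$$
\|E_i\|_{\ell^4\to\ell^{4/3}}\lesssim1. \tag{B.4}
$$

Set $x_0=v$ and $x_j=(M_j+E_j)x_{j-1}$. Telescoping gives

$$
x_j=P_{j0}v+\sum_{i=1}^jP_{ji}E_ix_{i-1}. \tag{B.5}
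$$

Since $\|\cdot\|_4\le\|\cdot\|_2\le\|\cdot\|_{4/3}$, the $i$th summand has $\ell^4$ norm at most $\|P_{ji}\|\,\|E_ix_{i-1}\|_{4/3}$. Equations B.3 and B.4 and induction on $j$ now give $\|x_j\|_4\lesssim n^{-1/4}$. Using equation B.5 once more, we obtain

$$
|u^\top(x_m-P_{m0}v)|\le\sum_{i=1}^m\|P_{mi}^\top u\|_4\,\|E_ix_{i-1}\|_{4/3}\lesssim n^{-1/4}\cdot n^{-1/4}. \qquad\square
$$

It remains to check that the factors in equation 3.4 satisfy these hypotheses. A subscript $0$ denotes the value at $\xi=\zeta=0$, and $\Delta Z=Z-Z_0$.

An $r\times s$ matrix of independent standard gaussians has expected operator norm at most $\sqrt r+\sqrt s$ (Vershynin, 2010, theorem 5.32). Hence $\|W_0^l\|\lesssim1$ for $l\ge2$. Markov's inequality gives $\|H_0^1\|_F\lesssim\sqrt d$ and $\|B_0^l\|_F\lesssim\sqrt d$. As $\phi$ is Lipschitz, equation 3.1 then gives $\|X_0^l\|_F\lesssim\sqrt{d_l}$ for $0\le l\le L$.

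By equation 3.2, $\|\Delta W^l\|_F\lesssim d_{l-1}^{-1/2}$ and $\|\Delta B^l\|_F\lesssim1$. Starting from $\Delta X^0=0$, the identity

$$
\Delta H^l=AX^{l-1}\Delta W^l+A\,\Delta X^{l-1}W_0^l+\Delta B^l
$$

gives, by induction on $l\le L$,

$$
\|\Delta H^l\|_F\lesssim1,\qquad \|\Delta X^l\|_F\lesssim1,\qquad \|X^l\|_F\lesssim\sqrt d .
$$

In particular, $\|G^l\|\lesssim1$ and $\|\Delta G^l\|\lesssim d^{-1/2}$ for $0\le l\le L$. So all factors in equation 3.4 have norm $\lesssim1$ and change in one of the two permitted ways:

- The changes in $I\otimes S^l$ and in $C^l$ (which occurs only for $l\ge2$) have norm $\lesssim d^{-1/2}$, as in (a).
- The change in $D^l$ is diagonal and has Frobenius norm $\lesssim1$, as in (b), because $\phi'$ is Lipschitz.

Unrolling equation 3.4 gives

$$
T=I_k\otimes S^{L+1}+\sum_{l=1}^L\big(C^{L+1}D^L\cdots C^{l+1}D^l\big)(\xi)\;(I_d\otimes S^l)\;\big(C^{L+1}D^L\cdots C^{l+1}D^l\big)(\zeta)^\top .
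$$

The first term changes by $\lesssim d^{-1/2}$. In each other term, replace the two outer factors $C^{L+1}$ by $C_0^{L+1}$, which also costs $\lesssim d^{-1/2}$. Every entry of the resulting matrix has the form treated in lemma 2. The $M_i$ are the initial values of the inner factors, the $E_i$ are their changes, and $u^\top,v^\top$ are rows of $C_0^{L+1}$.

Such a row is $(w\otimes\alpha)^\top$, where $w$ is a column of $W_0^{L+1}$ and $\alpha^\top$ is a row of $A$. It is a centered gaussian vector whose covariance has norm at most $\sigma_\omega^2\|A\|^2/d$. It is independent of the $M_i$, since these involve only the initial values of the first $L$ layers. Lemma 2 therefore applies, and each of the $(Nk)^2$ entries of $T$ changes by $\lesssim d^{-1/2}$. This proves lemma 1. □
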